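# Componentwise solution of M-matrix systems in nearly linear time by restricted multiplicative Schwarz methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized restricted multiplicative Schwarz method is presented for systems $Ax=b$, where $A$ is a possibly nonsymmetric M-matrix with $m$ nonzero entries and $b\ge0$. Every component of the solution is computed with relative error at most $\varepsilon$. The overlapping subdomains are constructed from the matrix, and the subdomain problems are passed to a known solver that is accurate only in norm. If $A$ is nonsingular and diagonally dominant by rows or by columns, the method, combined with aggregation, needs an expected number $m\log^{O(1)}(m/\varepsilon)$ of exact arithmetic operations. This bound depends neither on the entries of $A$ nor on its condition number. The same bound is proved for the stationary distribution of every irreducible Markov chain. For an arbitrary nonsingular M-matrix with Jacobi matrix $B$ and a given bound $\rho(B)\le1-\gamma$, the operation count has an additional factor polynomial in $\log(1/\gamma)$ and $\log\log(3+\|B\|_1)$.

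**Key words.** restricted Schwarz methods, M-matrices, weighted max norms, aggregation, Markov chains, componentwise accuracy

**AMS subject classifications.** 65F10, 65C40, 65N55, 68W20

## 1. Introduction

Our subject is the linear system

$$Ax=b,\tag{1}$$

where $A$ is a possibly nonsymmetric $n\times n$ M-matrix with $m$ nonzero entries. The restricted Schwarz methods of Cai and Sarkis [7] converge for every nonsingular matrix of this class. Frommer and Szyld [13] proved this in the additive case, and Nabben and Szyld [20] in the multiplicative case; see [4] for the classical multiplicative method.

These papers measure the error in the norms $\|y\|_w=\max_i|y_i|/w_i$ with $w>0$ and $Aw>0$. If $b>0$, the solution itself is an admissible weight, and an error of at most $\varepsilon$ then means

$$|\tilde x_i-x_i|\le\varepsilon x_i,\qquad i=1,\dots,n.\tag{2}$$

This is the accuracy needed when the $x_i$ are probabilities of rare events or small concentrations. The algebraic theory gives a contraction factor below one. It does not bound the work needed to reach (2), with or without a coarse grid.

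We show that suitable subdomains and coarse grids make this work nearly linear in $m$. Let $A$ be a nonsingular M-matrix and let $b\ge0$. If $A$ is weakly diagonally dominant by rows or by columns, possibly after a given diagonal scaling, then (2) is reached in an expected number

$$m\log^{O(1)}(m/\varepsilon)\tag{3}$$

of operations, whatever the entries of $A$ and $b$ (Theorem 6.5). The same holds for the stationary distribution of any irreducible Markov chain, whatever its mixing time (Theorem 6.4). If no such scaling is given, and the Jacobi matrix $B$ is known to satisfy $\rho(B)\le1-\gamma$, then the bound is

$$m\Big(\log\frac{m}{\gamma\varepsilon}+\log\log(3+\|B\|_1)\Big)^{O(1)};\tag{4}$$

see Theorem 5.2.

The classical route to (2) is elimination without subtractions [2, 16, 23], which takes $O(n^3)$ operations in general. Nearly linear solvers exist for nonsymmetric diagonally dominant matrices [8, 9] and for M-matrices [1]. Their accuracy is normwise, and their cost is polynomial in the logarithm of a condition number. Either feature can cost a factor $n$ or more. For instance, consider the walk that moves from $j$ to $j+1$ or back to $1$ with equal probabilities and is absorbed beyond $n$. Its absorption time is of order $2^n$, and its expected numbers of visits differ by factors up to $2^{n-1}$.

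The closest work is that of Ghadiri, Nguyen, and Yang [15] and of Farfan, Ghadiri, and Yang [11]. For polynomially bounded integer entries, they reach (2) in $mn^{1+o(1)}$ bit operations for row diagonally dominant M-matrices [15], and in $mn^{o(1)}$ bit operations for symmetric diagonally dominant ones [11]. To our knowledge, no almost linear operation count was known in the nonsymmetric case, and (3) is new in the symmetric case as well. For two-level Schwarz bounds for nonsymmetric problems, under a coercivity assumption, see [21]. For the local convergence theory of iterative aggregation, see [10] and its references.

Several of our ideas have precedents. Decreasing thresholds appear in [15], and the distance defined by hitting probabilities, with covers by sets of small diameter, appears in [11]. Our subdomains are modeled on decompositions of directed graphs for shortest paths [5], in particular on their construction by sampling [3] and their overlapping versions [17, 18]. The recursion in section 5 follows the scaling scheme of [5, 6]. The coarsening in section 6 is suggested by parallel algorithms for minimum arborescences [12, 19]. These graph algorithms treat one optimal path or tree, whereas we must control the sum over all paths. The overlap makes this possible. A random walk may cross an interface very many times, but it rarely crosses a suitable overlap in the wrong direction.

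Our results count exact arithmetic operations. Unlike [11, 15], we do not analyze rounding errors. The subdomains may be large, the local solver is that of [8, 9], and the powers of the logarithm are not optimized. We make no claim about prescribed subdomains or about practical running times.

Section 2 fixes the notation. We construct the subdomains in section 3 and obtain (2) for strictly dominant matrices in section 4. General M-matrices are treated in section 5, and coarse grid corrections in section 6.

## 2. Algebraic setting and notation

Let $S=\{1,\dots,n\}$ with $n\ge2$, and let $\ell=\lceil\log_2n\rceil$ and $0<\varepsilon\le1/2$. Inequalities and absolute values are componentwise, and *relative error* always has the componentwise meaning (2). For $X\subseteq S$, let $\mathbf 1_X$ be its indicator vector and $E_X=\operatorname{diag}(\mathbf 1_X)$. We write $\mathbf 1=\mathbf 1_S$ and $e_j=\mathbf 1_{\{j\}}$.

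After division by its diagonal, a nonsingular M-matrix has the form

$$A=I-P,\qquad P\ge O,\qquad\rho(P)<1.$$

We also allow $P$ to have a nonzero diagonal. Put $G=A^{-1}$. For $U\subseteq S$, let $P_U$ be the principal submatrix of $P$ on $U$, and let $G_U$ be $(I-P_U)^{-1}$ extended by zeros. The *volume* $\operatorname{vol}(U)$ is $|U|$ plus the number of nonzeros in the columns of $P$ indexed by $U$. We take $m=\operatorname{vol}(S)$.

The *cost* of an algorithm is its expected number of exact arithmetic operations, comparisons, and random draws. Powers and logarithms, used to set scalar parameters, count as one operation each. Except in Corollary 5.3, the output is always correct and only the running time is random. Matrices and vectors are stored in sparse form. Thus, when a result is applied to $P_U$, the leading factor $m$ in its cost becomes $\operatorname{vol}(U)$.

Let $\tilde x$ be an approximation with residual $r$, and let $E\le E_U$ be a diagonal matrix of zeros and ones. A Schwarz step on $U$ with mask $E$ is

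$$z=G_UEr,\qquad\tilde x\leftarrow\tilde x+z,\qquad r\leftarrow r-Az=(I-E)r+(I-E_U)Pz.\tag{5}$$

This is a step of the restricted multiplicative method with harmonic extension, called MSH in [20, section 7]. For $E=E_U$ it is a classical step, and it multiplies the residual by

$$H_U=I-AG_U=(I-E_U)(I+PG_U)\ge O.$$

A classical sweep over a list $\mathcal U=(U_1,\dots,U_p)$ multiplies the residual by $H_{\mathcal U}=H_{U_p}\cdots H_{U_1}$.

A *path* is a sequence $\omega=(\omega_0,\dots,\omega_k)$ of indices. Its length is $|\omega|=k\ge0$, and its weight is $P(\omega)=\prod_{l=1}^kP_{\omega_l\omega_{l-1}}$. Thus $(G_U)_{ij}$ is the total weight of the paths in $U$ from $j$ to $i$. Those which visit $i$ only at the end have total weight

$$h_U(j,i)=(G_U)_{ij}/(G_U)_{ii}.$$

The following facts are well known.

**Lemma 2.1.** *We have $1\le G_{kk}\le1/(1-\rho(P))$ and $G_{ik}G_{kj}\le G_{kk}G_{ij}$. If $x=Gb$ with $b\ge0$, then*

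$$G_{ik}x_k\le G_{kk}x_i,\qquad Gx\le(\operatorname{tr}G)\,x.$$

*Proof.* The first claim follows from $(P^l)_{kk}\le\rho(P)^l$. Cutting at the first visit to $k$ shows that the paths from $j$ to $i$ through $k$ have weight $G_{ik}G_{kj}/G_{kk}$, which gives the second claim. Multiply it by $b_j$ and sum over $j$, and then over $k$. ∎

We say that $\mathcal U$ *covers* a path if its sequence of indices can be cut into $p$ consecutive, possibly empty pieces, with the $k$th piece in $U_k$. An uncovered path is *minimal* if it becomes covered when its last index is removed.

**Lemma 2.2.** *The entry $(H_{\mathcal U})_{ij}$ is the total weight of the minimal uncovered paths from $j$ to $i$.*

*Proof.* The entry $(H_U)_{ij}$ is the weight of the paths from $j$ to $i$ whose last index is their only one outside $U$. Hence $H_{\mathcal U}$ counts, once each, the paths for which the following greedy procedure leaves exactly one index: for $k=1,\dots,p$, remove the longest initial piece contained in $U_k$. By induction on $k$, no other choice of the first $k$ pieces removes more indices. The paths counted are therefore the minimal uncovered ones. ∎

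If $\|P\|_1\le1-\sigma$ with $\sigma>0$, then $P$ defines a random walk that moves from $j$ to $i$ with probability $P_{ij}$ and stops with the remaining probability. It makes at most $1/\sigma$ visits in expectation. The number $h_U(j,i)$ is the probability of reaching $i$ from $j$ without leaving $U$. By Lemma 2.2,

$$\|H_{\mathcal U}\|_1=\max_j\ \Pr(\text{the trajectory from }j\text{ is not covered by }\mathcal U)\le1.\tag{6}$$

Our local solver is the solver of Cohen et al. for row or column diagonally dominant systems, obtained in [8] through the reductions of [9]. We need only the following special case, in which the relevant condition numbers are polynomial in $n/\sigma$.

**Theorem 2.3** ([8, 9]). *Let $P\ge O$ with $\|P\|_1\le1-\sigma$ or $\|P\|_\infty\le1-\sigma$. For any $b$, a vector $z$ with $\|z-Gb\|_1\le\varepsilon\|b\|_1$ can be computed at cost $m\log^{O(1)}(m/(\sigma\varepsilon))$.*

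The cited algorithm succeeds with high probability. We obtain the form above by checking the residual and repeating when necessary. If $b\ge0$, we may assume $z\ge0$, since taking the positive part does not increase the error.

## 3. Choice of the subdomains and convergence of one sweep

In this section, we assume $\|P\|_1\le1-\sigma$. We construct subdomains with total volume at most $2m$ such that one sweep reduces the residual by a prescribed factor, and such that a Harnack inequality holds on each of them.

Fix a nonempty set $U\subseteq S$, a number $0<\alpha\le\sigma/(6n)$, and an integer $q\ge1$. Put

$$a_*=(\ell+1)(3q+4),\qquad D=a_*+3q+5.\tag{7}$$

For $i,j\in U$ define $d(j,i)\in[0,\infty]$ by $h_U(j,i)=\alpha^{d(j,i)}$. Lemma 2.1, applied to $P_U$, gives the triangle inequality for $d$. Distances from or to a set are minima over that set. A path $\omega$ in $U$ is *typical* if $d(\omega_k,\omega_l)\le1$ for all $k\le l$.

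**Lemma 3.1.** *For every starting point, the probability that the trajectory has a subpath which lies in $U$ and is not typical is at most $n\alpha/\sigma$.*

*Proof.* In this event the walk visits some $j\in U$ and then reaches, within $U$, an index $i$ with $h_U(j,i)<\alpha$. After any given visit, this has probability at most $n\alpha$. The expected number of visits is at most $1/\sigma$. ∎

Distances can be estimated by solving linear systems. For nonempty $X\subseteq U$, let $y=G_U\mathbf 1_X$. A *probe from $X$* is the computation of a vector $\tilde y$ with

$$|\tilde y_i-y_i|\le(y_i+\alpha^D)/2,\qquad i\in U.$$

Put $d_i=\min\{d(X,i),D\}$. Since $h_U(j,i)\le(G_U)_{ij}\le h_U(j,i)/\sigma$, we have

$$\alpha^{d_i}\le2(\tilde y_i+\alpha^D)\le(6n/\sigma)\alpha^{d_i}\le\alpha^{d_i-1}.$$

Let $\varphi(i)$ be the least integer $k\ge0$ with $\alpha^k\le2(\tilde y_i+\alpha^D)$. A *probe to $X$* uses $G_U^T$ in place of $G_U$ and yields a function $\psi$ in the same way. These functions satisfy

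$$|\varphi(i)-\min\{d(X,i),D\}|\le1,\qquad|\psi(i)-\min\{d(i,X),D\}|\le1.\tag{8}$$

**Lemma 3.2.** *With an expected number $O(\log n)$ of probes, and further cost $\operatorname{vol}(U)D^{O(1)}$, one can compute a list $(U_1,U_2,U_3)$ of possibly empty subsets of $U$ with the following properties.*

(i) *The list covers every typical path in $U$.*

(ii) *Its total volume is at most $(1+2/q)\operatorname{vol}(U)$.*

(iii) *$U_1$ and $U_3$ each have volume at most $\frac34\operatorname{vol}(U)$.*

(iv) *$h_U(j,i)\ge\alpha^{2D}$ for all $i,j\in U_2$.*

*Proof.* Write $\mu(X)=\operatorname{vol}(X)/\operatorname{vol}(U)$. By (8), a typical path satisfies $\varphi(\omega_l)\le\varphi(\omega_k)+3$ and $\psi(\omega_k)\le\psi(\omega_l)+3$ for $k\le l$. For any integer $c$, it is therefore covered by each of the lists

$$(\{\varphi>c\},\{\varphi\le c+3\}),\qquad(\{\psi\le c+3\},\{\psi>c\}).\tag{9}$$

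For the first list, cut before the first index with $\varphi\le c$. For the second, cut after the last index with $\psi\le c$.

For $c=c_0,c_0+3,\dots,c_0+3(q-1)$, the overlaps $\{c<\varphi\le c+3\}$ are disjoint, so one of them has measure at most $1/q$. The same holds for $\psi$. We call the choice of such a $c$ a *cut above $c_0$*.

Draw $\lceil8\ln(4n)\rceil$ independent indices from $\mu$, and probe from and to each of them. Call $v\in U$ *out-light* if $\psi(v)\le a_*+1$ for at most half of the samples. Define *in-light* in the same way with $\varphi$. By (8), Hoeffding's inequality, and a union bound over $2n$ events, the following implications and their counterparts for in-light indices hold for all $v$ with probability at least $1/2$:

$$\begin{aligned}v\text{ out-light}&\ \Longrightarrow\ \mu\{d(v,\cdot)\le a_*\}\le3/4,\\ v\text{ not out-light}&\ \Longrightarrow\ \mu\{d(v,\cdot)\le a_*+2\}\ge1/4.\end{aligned}\tag{10}$$

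Assume for the moment that they hold. There are two cases.

*Case* (a). *Some $v$ is neither out-light nor in-light.* Probe from and to $v$. The sets $\{\varphi\le a_*+3\}$ and $\{\psi\le a_*+3\}$ have measure at least $1/4$. Take cuts $c$ for $\varphi$ and $c'$ for $\psi$ above $a_*+3$, and put

$$U_1=\{\varphi>c\},\quad U_2=\{\varphi\le c+3,\ \psi\le c'+3\},\quad U_3=\{\varphi\le c+3,\ \psi>c'\}.$$

Applying the two lists (9) in succession gives (i) and (ii), and (iii) is immediate. For $i\in U_2$, (8) gives $d(v,i)<D$ and $d(i,v)<D$. This proves (iv).

*Case* (b). *Every index is out-light or in-light.* One of the two classes has measure at least $1/2$. Suppose that it is the class $X$ of out-light indices. The other case is symmetric and uses the second list in (9). Starting with $a=0$, we maintain

$$\mu\{d(X,\cdot)\le a\}\ge1/4.\tag{11}$$

Probe from $X$, so that $\mu\{\varphi\le a+1\}\ge1/4$. If $\mu\{\varphi\le a+1+3q\}\le3/4$, take a cut $c$ above $a+1$. Then $(\{\varphi>c\},\emptyset,\{\varphi\le c+3\})$ satisfies (i)–(iv), and we stop. Otherwise

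$$\mu\{d(X,\cdot)\le a+3q+2\}>3/4.\tag{12}$$

Divide $X$ into two parts whose cardinalities differ by at most one, and probe from each. By (12), one of the resulting functions satisfies $\mu\{\varphi\le a+3q+3\}>3/8$. Replace $X$ by the corresponding part and $a$ by $a+3q+4$. By (8), this preserves (11).

After at most $\ell$ halvings, $X$ is a single out-light index and $a+3q+2\le a_*$. Then (12) contradicts (10), so the procedure stops.

The implications (10) were used only to ensure that a list is produced and that it satisfies (iii). Both can be checked, and we resample in case of failure. The expected number of attempts is at most two. ∎

**Theorem 3.3.** *Let $\|P\|_1\le1-\sigma$ and $0<\tau<1$. At cost $m\log^{O(1)}(m/(\sigma\tau))$ one can compute a list $\mathcal U=(U_1,\dots,U_p)$ of nonempty sets and a number $K\ge1$ such that*

$$\sum_k\operatorname{vol}(U_k)\le2m,\qquad\|H_{\mathcal U}\|_1\le\tau,\qquad\log K=O\Big(\log^2m\,\log\frac m{\sigma\tau}\Big),$$

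*and such that every $x=Gb$ with $b\ge0$ satisfies*

$$x_j\le Kx_i\qquad\text{for }i,j\in U_k,\quad k=1,\dots,p.\tag{13}$$

*Proof.* Put $N=\lfloor\log_{4/3}m\rfloor+1$, $q=4N$, and $\alpha=\tau\sigma/(6nmN)$. Apply Lemma 3.2 to $S$. Keep the middle set, and replace the first and third sets recursively by their own lists. Empty sets are discarded.

By (iii), there are at most $N$ generations of splittings. By (ii), the total volume never exceeds $(1+2/q)^Nm\le2m$. In particular, at most $2mN$ sets are split. The probes are carried out by Theorem 2.3 with tolerance $\alpha^D/(2n)$. Since $D=O(\log^2m)$, the cost is as stated.

By Lemma 3.1, except with probability $2mNn\alpha/\sigma\le\tau$, every subpath of the trajectory that lies in a split set is typical for that set. In this event, (i) and induction show that $\mathcal U$ covers the trajectory. Hence (6) gives $\|H_{\mathcal U}\|_1\le\tau$.

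Finally, (iv) gives $G_{ij}\ge\alpha^{2D}$ for $i,j\in U_k$. By Lemma 2.1, (13) holds with $K=\sigma^{-1}\alpha^{-2D}$. ∎

## 4. Restricted sweeps with inexact local solves

The components of $x$ may have as many as $n$ different orders of magnitude, so we cannot afford a full sweep for each of them. In this section, we use the mask in (5) to restrict a sweep to the part of the residual that is currently significant. Inequality (13) then implies that each subdomain takes part in few sweeps.

Let $\mathcal U$ and $K$ be given by Theorem 3.3 with $\tau=1/4$. Choose $\eta\in(0,1)$ such that

$$4n^2K(J+1)\eta\le\sigma\varepsilon,\qquad\text{where}\quad J=p\big(1+\lceil\log_2(128npK^2/\eta)\rceil\big).\tag{14}$$

This is possible with $\log(1/\eta)=O(\log(mK/(\sigma\varepsilon)))$. Note that (14) implies $\eta\le\sigma$ and $\eta\le1/(16p)$.

**Algorithm 4.1.** Set $\tilde x=0$ and $r=b$. While $r\ne0$, put $\theta=\|r\|_1$ and perform the following sweep, for $U=U_1,\dots,U_p$ in this order.

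1. Call $j$ *active* if currently $r_j\ge\theta/(8np)$. Let $E$ be the mask of the active indices in $U$. If $E=O$, skip $U$.
2. Compute $z\ge0$, supported in $U$, such that $\delta=Er-E_UAz$ satisfies $\|\delta\|_1\le\eta\|Er\|_1$.
3. Set $\tilde x\leftarrow\tilde x+z$ and $r\leftarrow(I-E)r+(I-E_U)Pz$.
4. Set $r_j\leftarrow0$ for every $j$ with $r_j\le\eta\tilde x_j$.

**Theorem 4.2.** *Let $P\ge O$, $\|P\|_1\le1-\sigma$, and $b\ge0$. Algorithm 4.1 terminates, and its output approximates $x=Gb$ with relative error at most $\varepsilon$. Including the construction of the subdomains, it can be implemented at cost $m\log^{O(1)}(m/(\sigma\varepsilon))$.*

*Proof.* The vectors $\tilde x$ and $r$ stay nonnegative. By a *step* we mean the treatment of a subdomain that is not skipped.

We first show that each sweep at least halves $\|r\|_1$. Since $z=G_U(Er-\delta)$, the vector $r'$ after a step satisfies

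$$r'\le(I-E)r+H_UEr+H_U|\delta|\le H_Ur+(E_U-E)r+H_U|\delta|.\tag{15}$$

This also holds for a skipped subdomain, with $\delta=0$. The first inequality and (6) give $\|r'\|_1\le(1+\eta)\|r\|_1$. Hence $\|r\|_1\le2\theta$ throughout the sweep. Each of the last two terms in (15) thus has norm at most $\theta/(8p)$. At the end of the sweep,

$$\|r\|_1\le\|H_{\mathcal U}\|_1\theta+\theta/4\le\theta/2.$$

Next we consider the defect $f=b-A\tilde x-r$, which is initially zero. As long as $|f|\le4nK(J+1)\eta\,x$, Lemma 2.1, the bound $\operatorname{tr}G\le n/\sigma$, and (14) give

$$|x-\tilde x-Gr|=|Gf|\le\varepsilon x.\tag{16}$$

In particular,

$$\tilde x\le2x,\qquad r\le2x,\qquad x\le2(\tilde x+Gr).\tag{17}$$

Line 3 changes $f$ by $\delta$. This vector is supported in $U$, and (13) and (17) give $|\delta_i|\le\eta\|Er\|_1\le2nK\eta x_i$ for $i\in U$. Line 4 changes $f$ by at most $\eta\tilde x\le2\eta x$. By induction, (16) and (17) hold throughout the first $J+1$ steps.

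Suppose that one of these steps uses $U$, and let $j\in U$ be active at its beginning. Then $\theta/(8np)\le r_j\le2x_j$. Since $r_j$ has not been set to zero, we also have $\tilde x_j<r_j/\eta\le2\theta/\eta$. Therefore

$$x_j\le2(\tilde x_j+(Gr)_j)\le4\theta/\eta+4\theta/\sigma\le8\theta/\eta.$$

For a fixed $i\in U$, inequality (13) now yields

$$\frac{\eta x_i}{8K}\le\theta\le16npKx_i.$$

Since $\theta$ is at least halved in every sweep, each member of the list is used at most $J/p$ times. Hence there is no step number $J+1$. The algorithm stops with $r=0$, and (16) becomes (2).

It remains to bound the cost. By Theorem 2.3, line 2 costs $\operatorname{vol}(U)\log^{O(1)}(m/(\sigma\eta))$. A step changes at most $\operatorname{vol}(U)$ components of $r$ and of $\tilde x$, and only these need to be examined in line 4.

Skipped subdomains are never inspected. We store $r$ in a binary tree of partial sums and maxima, which provides $\theta$ and lists the active indices at the start of a sweep. For each $j$ we also store the sorted list of subdomains containing it. This list is nonempty because $\|H_{\mathcal U}\|_1<1$. Whenever $j$ is active at the start of a sweep or after a change, we put $j$ and the next subdomain of the sweep containing it, if there is one, into a priority queue. Pairs are removed in the order of their subdomains, and a pair is ignored if its index is no longer active.

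An index that is active at the start of a sweep is changed during that sweep. Thus the bookkeeping costs $O(\log m)$ per changed component. Since $\sum_k\operatorname{vol}(U_k)\le2m$ and each subdomain is used at most $J/p$ times, the bound follows. ∎

**Corollary 4.3.** *Let $P\ge O$, and let $v>0$ be given with $P^Tv\le(1-\sigma)v$ or $Pv\le(1-\sigma)v$. For $b\ge0$, both $Gb$ and $G^Tb$ can be computed with relative error $\varepsilon$ at cost $m\log^{O(1)}(m/(\sigma\varepsilon))$.*

*Proof.* Diagonal similarities preserve relative errors. By Theorem 4.2 and transposition, it suffices to compute $Gb$ when $\|P\|_\infty\le1-\sigma$. Use Theorem 2.3 to find $u$ with $\frac12\mathbf 1\le(I-P^T)u\le\frac32\mathbf 1$. Then $0<u\le\frac{3n}{2\sigma}\mathbf 1$, and so $P^Tu\le(1-\frac\sigma{3n})u$. Now apply Theorem 4.2 to $\operatorname{diag}(u)P\operatorname{diag}(u)^{-1}$. ∎

## 5. M-matrices without diagonal dominance

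For every nonsingular M-matrix there is a vector $v$ as in Corollary 4.3, but its components may differ by factors exponential in $n$. In this section, we compute such a vector by improving a given weighted norm repeatedly. The following lemma describes one improvement.

**Lemma 5.1.** *Let $t>1$ and $\sigma=1-1/t$. Let $P\ge O$ satisfy $\|P\|_1\le t^{-1}$ and $\rho(P)\le t^{-7}$. Then a vector $w>0$ with $Pw\le t^{-2}w$ can be computed at cost $m\big(\log(m/\sigma)+\log\log(t+2)\big)^{O(1)}$.*

*Proof.* Let $F=(I-t^6P)^{-1}$, a matrix used only in the analysis. By Lemma 2.1, $F_{kk}\le1/\sigma$. Cutting at successive last visits decomposes any path into a path without repeated indices and one closed path at each of its indices. The paths from $j$ to $i$ without repeated indices have total $P$-weight at most $h_S(j,i)\le1$. Hence all entries of $F$ are at most $\Gamma_0=(t^6/\sigma)^n$. Put

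$$N=\lceil\log_{4/3}m+\log_2\log_2\Gamma_0\rceil+2,\qquad q=4N,\qquad\Gamma_*=(6n/\sigma)^{16D},$$

with $D$ as in (7).

*The subdomains.* We build a tree of pairs $(U,\Gamma)$ with $F_{ij}\le\Gamma$ for all $i,j\in U$. Its root is $(S,\Gamma_0)$, and a pair with $\Gamma<\Gamma_*$ is a leaf. Otherwise we apply Lemma 3.2 to $U$ with

$$\alpha=\Gamma^{-1/(8D)}\le(\sigma/(6n))^2.$$

The probes are now carried out by Corollary 4.3 with relative error $1/2$, so their cost does not depend on $\alpha$.

The children are $(U_1,\Gamma)$, $(U_2,\Gamma^{1/2})$, and $(U_3,\Gamma)$, with empty sets omitted. The middle pair is admissible. Indeed, for $i,j\in U_2$ we have $F_{ji}\ge h_U(i,j)\ge\Gamma^{-1/4}$, and Lemma 2.1 gives

$$F_{ij}\le F_{ii}F_{jj}/F_{ji}\le\sigma^{-2}\Gamma^{1/4}\le\Gamma^{1/2}.$$

In passing to a child, either the volume shrinks by a factor $3/4$ or $\log\Gamma$ is halved. Thus all depths are less than $N$, and the sets of each depth have total volume at most $2m$.

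*The weights.* Put $\kappa=t^{1/(2N)}$ and $s_k=t^2\kappa^{2k+1}$, so that $1<s_k\le t^3$ for $0\le k<N$. Proceeding from the leaves to the root, we compute for each set $U$ of depth $k$ an approximation $\tilde w_U$ of

$$w_U=(I-s_kP_U)^{-1}\mathbf 1\ge\mathbf 1$$

with relative error at most $\sigma/(4N)$. Since $\kappa^{-1/2}=(1-\sigma)^{1/(4N)}\le1-\sigma/(4N)$, this gives $\kappa^{-1/2}w_U\le\tilde w_U\le\kappa^{1/2}w_U$, and hence

$$s_kP_U\tilde w_U\le\kappa\tilde w_U.\tag{18}$$

At the root, (18) is the assertion of the lemma. For $k\ge1$ it reads $s_{k-1}P_U\tilde w_U\le\kappa^{-1}\tilde w_U$, where $1-\kappa^{-1}\ge\sigma/(2N)$. So, once $\tilde w_U$ is known, Corollary 4.3 solves systems with $I-s_{k-1}P_U$ without further recursion. To compute $\tilde w_U$, write $s=s_k$ and distinguish two cases.

*Case* (a). *$U$ is a leaf.* Working on $U$, let $Z=(s-1)G_UP_U$. The regular splittings of $I-sP_U$ and $I-s^2P_U$ with first term $I-P_U$ give

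$$(I-sP_U)^{-1}=\sum_{l\ge0}Z^lG_U,\qquad(I-s^2P_U)^{-1}=\sum_{l\ge0}(s+1)^lZ^lG_U.$$

Since $s^2\le t^6$, the entries of the second matrix are at most $\Gamma_*$. Those of $Z^lG_U$ are therefore at most $2^{-l}\Gamma_*$. Consequently, $O(\log(n\Gamma_*N/\sigma))$ terms of the first series give $w_U$ up to $\sigma/(8N)$ in each component. Each term needs one solve with $I-P_U$.

*Case* (b). *$U$ has children.* Starting from zero, perform $\nu=80D$ classical sweeps over $(U_1,U_2,U_3)$ for the system $(I-sP_U)w_U=\mathbf 1$. Let $H'$ be the matrix by which these $\nu$ sweeps multiply the residual. Let $H$ be the corresponding matrix for $I-P_U$. By Lemma 3.1, Lemma 3.2(i), and (6),

$$\|H\|_1\le(n\alpha/\sigma)^\nu\le\alpha^{\nu/2}=\Gamma^{-5}.$$

By Lemma 2.2, $H_{ij}$ and $H'_{ij}$ are sums over the same set of paths. The Cauchy–Schwarz inequality yields

$$H'_{ij}=\sum_\omega s^{|\omega|}P(\omega)\le\Big(\sum_\omega P(\omega)\Big)^{1/2}\Big(\sum_\omega t^{6|\omega|}P(\omega)\Big)^{1/2}\le(H_{ij}F_{ij})^{1/2}\le\Gamma^{-2}.$$

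The error after the sweeps is $(I-sP_U)^{-1}H'\mathbf 1\ge0$. Its components are at most $n^2/\Gamma\le n^2/\Gamma_*\le\sigma/(8N)$.

In both cases the approximation lies below $w_U$. It is formed by $\nu'=O(D\log(n/\sigma))$ solves, together with additions and multiplications of nonnegative quantities; see (5). We carry out each solve by Corollary 4.3 with relative error $\sigma/(16N\nu')$. This changes the result by a relative amount of at most $\sigma/(8N)$, so the required accuracy is attained. Summing the cost over the tree completes the proof. ∎

**Theorem 5.2.** *Let $A$ be a nonsingular M-matrix and $B=I-\operatorname{diag}(A)^{-1}A$. Let $\gamma\in(0,1/2]$ be given with $\rho(B)\le1-\gamma$. For every $b\ge0$, the solution of (1) can be computed with relative error $\varepsilon$ at the cost (4).*

*Proof.* We maintain a number $\lambda$ and a matrix $C$ with $\|C\|_1\le\lambda$ that is similar to $B$ or $B^T$ through a known positive diagonal matrix. Initially $C=B$ and $\lambda=\max\{1,\|B\|_1\}$.

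While $\lambda>1-\gamma/2$, put $t=(\lambda/(1-\gamma))^{1/6}$. Then $P=C/(\lambda t)$ satisfies the hypotheses of Lemma 5.1, with $1-1/t\ge\gamma/12$. We obtain $w>0$ with $Cw\le(\lambda/t)w$. Replace $C$ by $(\operatorname{diag}(w)^{-1}C\operatorname{diag}(w))^T$ and $\lambda$ by $\lambda/t$.

Each round multiplies $\log(\lambda/(1-\gamma))$ by $5/6$. Hence $\lambda\le1-\gamma/2$ after $O(\log(1/\gamma)+\log\log(3+\|B\|_1))$ rounds. Corollary 4.3 then applies to $B$ with $\sigma=\gamma/2$. ∎

The same procedure computes Perron roots. In contrast to [1], its cost does not depend on the ratios between the components of the Perron vectors.

**Corollary 5.3.** *Let $B\ge O$ have at most $m\ge n$ nonzero entries, all in $[1/M,M]$, where $M\ge3$. With probability at least $1-1/m$, one can compute $\rho(B)$ with relative error $\varepsilon$ in $m(\log(m/\varepsilon)+\log\log M)^{O(1)}$ operations.*

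*Proof.* If the graph of $B$ is acyclic, then $\rho(B)=0$. Otherwise $1/M\le\rho(B)\le nM$. To test a value $\zeta$ in this interval, run the loop of the preceding proof on $B/\zeta$ with $\gamma=\varepsilon/4$. Abort it at an undefined operation or after twice its cost bound.

A resulting scaling can be checked, and it certifies $\rho(B)<\zeta$. If $\rho(B)\le(1-\gamma)\zeta$, such a scaling is found with probability at least $1/2$. Bisection on $\log\zeta$ needs $k=O(\log(\log(nM)/\varepsilon))$ tests, and we repeat each of them $\lceil\log_2(km)\rceil$ times. ∎

## 6. Coarse grid corrections

The bounds obtained so far deteriorate as $A$ approaches a singular matrix. In this section, we remove this dependence for diagonally dominant matrices by means of $O(\log n)$ levels of aggregation.

We begin with the singular case. A *chain* is given by nonnegative rates from $j$ to $i$, $i\ne j$, whose graph is strongly connected. Its matrix $A$ has the negated rates as off-diagonal entries $a_{ij}$ and has zero column sums. We seek its positive null vector $x$. The following perturbation result is due to O'Cinneide [23]. It also follows from the Markov chain tree theorem, by which each $x_j$ is proportional to a sum of products of $n-1$ rates.

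**Lemma 6.1.** *If every rate is multiplied by a factor between $\exp(-\eta)$ and $\exp(\eta)$, then every component of the suitably scaled null vector is multiplied by a factor between $\exp(-(n-1)\eta)$ and $\exp((n-1)\eta)$.*

Let $P=I-A\operatorname{diag}(A)^{-1}$ and $\pi=\operatorname{diag}(A)x$. Then $P$ is column stochastic with zero diagonal, and $P\pi=\pi$. The matrices $G_U$ are defined for all $U\ne S$. The *flow* from $j$ to $i$ is $f_{ij}=P_{ij}\pi_j$. The total flow into $j$ and the total flow out of $j$ both equal $\pi_j$. We use the standard fact that, between two visits to $j$, the walk moves from $k$ to $i$ on average $f_{ik}/\pi_j$ times [22, section 1.7].

Give each pair $\{i,k\}$ the weight $f_{ik}+f_{ki}$. Let $c(j,k)$ be the maximum, over all sequences of indices joining $j$ and $k$, of the smallest weight of a consecutive pair. Then $c$ is symmetric, and

$$c(j,k)\ge\min\{c(j,i),c(i,k)\}.\tag{19}$$

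For a nonempty set $R$ and $j\notin R$, put $c(j,R)=\max_{r\in R}c(j,r)$ and

$$\operatorname{cap}(j,R)=\pi_j\Pr(\text{the walk from }j\text{ reaches }R\text{ before returning to }j).$$

The next lemma is a standard type of capacity estimate; compare [14].

**Lemma 6.2.** *We have $c(j,R)/(2n)\le\operatorname{cap}(j,R)\le m\,c(j,R)$.*

*Proof.* Let $X$ consist of $j$ and all $k$ with $c(j,k)>c(j,R)$. This set is disjoint from $R$, and each edge leaving it carries a flow of at most $c(j,R)$. An excursion from $j$ that reaches $R$ uses such an edge. This gives the upper bound.

Let $u_k$ be the probability of reaching $j$ before $R$ from $k$, with $u_j=1$ and $u=0$ on $R$. Using first the balance of the flows and then the harmonicity of $u$ outside $R\cup\{j\}$, we find

$$\sum_{i,k}f_{ik}(u_k-u_i)^2=2\sum_ku_k\sum_if_{ik}(u_k-u_i)=2\operatorname{cap}(j,R).$$

Along an optimal sequence from $j$ to $R$, the function $u$ falls from one to zero in fewer than $n$ steps. By the Cauchy–Schwarz inequality, the left side is at least $c(j,R)/n$. ∎

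For $\Lambda\ge1$, we call a nonempty set $R$ a *$\Lambda$-root set* if $\pi_j\le\Lambda\,c(j,R)$ for all $j\notin R$. Lemma 6.2 then gives

$$(G_{S\setminus R})_{jj}=\pi_j/\operatorname{cap}(j,R)\le g:=2n\Lambda.\tag{20}$$

For $U\subseteq S\setminus R$, the resolvent identity and Lemma 2.1 show that, on $U$,

$$O\le G_U-(I-(1-\sigma)P_U)^{-1}\le\sigma G_U^2\le\sigma ng\,G_U.$$

Taking $\sigma=\eta/(4ng)$ in Corollary 4.3, we can therefore apply $G_U$ or $G_U^T$ to a nonnegative vector with relative error $\eta$ at cost

$$\operatorname{vol}(U)\log^{O(1)}(m\Lambda/\eta).\tag{21}$$

Given a partition of $S$ into aggregates and weights $z_j>0$, the *coarse chain* has the rate $\sum_{i\in X,\,j\in Y}P_{ij}z_j$ from an aggregate $Y$ to another aggregate $X$. It has no more nonzero rates than the given chain.

**Lemma 6.3.** *Let a $\Lambda$-root set $R$ with $|R|\ge2$ be given, and let $0<\eta\le1/(100n)$. At cost $m\log^{O(1)}(m\Lambda/\eta)$ one can compute a coarse chain with at least two aggregates, and a set $R'$ of aggregates, such that the following hold.*

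(i) *For a suitably scaled null vector $\xi$ of the coarse chain, $|\ln(z_j\xi_Y/\pi_j)|\le5n\eta$ whenever $j\in Y$.*

(ii) *$|R'|\le\frac78|R|$, and $R'$ is a $\Lambda'$-root set of the coarse chain with $\Lambda'=2^{11}m^6\Lambda/\eta$.*

*Proof.* For $X\subseteq R$, let $\chi_X(j)$ be the probability that the first root visited from $j$, counting time zero, lies in $X$. Write $\chi_r=\chi_{\{r\}}$. Outside $R$ we have $\chi_X=G_{S\setminus R}^TP^T\mathbf 1_X$, so (21) applies to $\chi_X$.

*Basins.* Give the roots distinct codes of $\ell$ bits. For each of the $2\ell$ sets $X$ obtained by fixing the value of one bit, compute $\tilde\chi_X$ with $\chi_X\le\tilde\chi_X\le2\chi_X$. For a root $r$, the sum of $\tilde\chi_X(j)$ over the $\ell$ sets not containing $r$ lies between $1-\chi_r(j)$ and $2\ell(1-\chi_r(j))$. Let $B_r$ consist of those $j\notin R$ for which this sum is less than $1/2$. Then

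$$\chi_r>\tfrac12\ \text{ on }B_r,\qquad1-\chi_r\ge\tfrac1{4\ell}\ \text{ outside }B_r\cup\{r\}.\tag{22}$$

In particular, the basins $B_r$ are disjoint. For each $j$, the code of the only possible $r$ is found by comparing the numbers $\tilde\chi_X(j)$ with $1/2$.

Put $y^r=e_r+G_{B_r}Pe_r$. Let $u^r$ be the part of $Py^r$ outside $B_r\cup\{r\}$, and let $\beta_r=\|u^r\|_1$. Thus $\beta_r>0$ is the probability that the walk from $r$ leaves $B_r\cup\{r\}$ before returning to $r$. Since the basins are disjoint, approximations $\tilde y^r,\tilde u^r,\tilde\beta_r$ with relative error $\eta$ can be computed for all roots within the stated cost.

Let $p_r(X)$ be the probability that the next root visited after $r$ lies in $X$. If $r\notin X$, then $p_r(X)=\sum_iu^r_i\chi_X(i)$. By (22),

$$\beta_r/(4\ell)\le p_r(R\setminus\{r\})\le\beta_r.\tag{23}$$

*Aggregates.* We claim that

$$y^r_j\le\pi_j/\pi_r\le y^r_j+3g\beta_r,\qquad j\in B_r.\tag{24}$$

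From $P\pi=\pi$ we obtain $\pi_j=\sum_{s\in R}\pi_sv_s$, where $v_s=(G_{S\setminus R}Pe_s)_j$ is the expected number of visits to $j$ between $s$ and the next root. Separating the visits before and after the walk leaves $B_r$, and using (20), we get $y^r_j\le v_r\le y^r_j+g\beta_r$.

For $s\ne r$, the number $v_s$ is at most $g$ times the probability of visiting $j$ before the next root. By (22), this gives $v_s\le2g\,p_s(\{r\})$. The restriction of $\pi$ to $R$ is stationary for the walk observed on $R$. Hence

$$\sum_{s\ne r}\pi_sp_s(\{r\})=\pi_rp_r(R\setminus\{r\})\le\pi_r\beta_r,$$

and (24) follows.

As aggregates we take the sets

$$C_r=\{r\}\cup\{j\in B_r:\ \tilde y^r_j\ge g\tilde\beta_r/\eta\},\qquad r\in R,$$

and all remaining indices as singletons. Put $z_j=\tilde y^r_j$ for $j\in C_r\setminus\{r\}$, and $z_j=1$ for roots and singletons. By (24),

$$\Big|\ln\frac{z_j\pi_r}{\pi_j}\Big|\le5\eta\ \text{ for }j\in C_r,\qquad\pi_j\le\frac{2g}\eta\pi_r\beta_r\ \text{ for }j\in B_r\setminus C_r.\tag{25}$$

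With the exact weights $\pi_j/\pi_r$ on $C_r$, the coarse null vector would have the components $\pi_r$ on $C_r$ and $\pi_j$ on singletons. The coarse flows would then be the sums of the corresponding flows $f_{ij}$. Lemma 6.1 and (25) therefore give (i). They also show that the actual coarse flows are within a factor two of these sums.

*New roots.* Form $X\subseteq R$ by including each root independently with probability $1/2$. Compute $\chi_X$ with relative error $\eta$. Call a root $r\notin X$ *released* if the resulting approximation of $p_r(X)$ is at least $\tilde\beta_r/(16\ell)$.

Given $r\notin X$, the set $X$ and its complement in $R\setminus\{r\}$ have the same distribution. By (23), we then have $p_r(X)\ge\beta_r/(8\ell)$ with probability at least $1/2$. So each root is released with probability at least $1/4$, and with probability at least $1/7$ at least $|R|/8$ roots are released. We repeat the choice of $X$ until this happens.

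Let $R_0\supseteq X$ be the set of roots that are not released, and put $R'=\{C_r:r\in R_0\}$. A released root satisfies $p_r(X)\ge\beta_r/(32\ell)$. In particular $X\ne\emptyset$. Since $\operatorname{cap}(r,X)\ge\pi_rp_r(X)$, Lemma 6.2 gives

$$c(r,R_0)\ge\pi_r\beta_r/(32\ell m)\qquad\text{for every released }r.\tag{26}$$

We now show that every aggregate $Y\notin R'$ contains an index $j$ such that

$$\text{the total flow leaving }Y\text{ is at most }(2^9m^6\Lambda/\eta)\,c(j,R_0).\tag{27}$$

This implies (ii). Indeed, summing flows over aggregates cannot decrease $c$, and passing to the actual coarse flows loses at most a factor four.

*Case* (a). *$Y=C_r$ with $r$ released.* By (25), the flow from $C_r$ into $B_r\setminus C_r$ is at most $2ng\pi_r\beta_r/\eta$. Since $\pi_j\le2\pi_ry^r_j$ on $C_r$, the flow from $C_r$ to the complement of $B_r\cup\{r\}$ is at most $2\pi_r\beta_r$. With (26) and $\ell,n\le m$, this gives (27) for $j=r$.

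*Case* (b). *$Y=\{j\}$ with $j\notin R$.* Choose $r\in R$ with $c(j,r)\ge\pi_j/\Lambda$. If $r\in R_0$, then (27) holds, so suppose that $r$ is released. We claim that

$$\pi_j\le(8\ell mng/\eta)\,\pi_r\beta_r.\tag{28}$$

For $j\in B_r$, this follows from (25). For $j\notin B_r$, (20) and (22) give

$$\operatorname{cap}(j,R\setminus\{r\})\ge\operatorname{cap}(j,R)(1-\chi_r(j))\ge\pi_j/(4\ell g).$$

By Lemma 6.2, $c(j,R\setminus\{r\})\ge\pi_j/(4\ell gm)$. By (19), the same bound holds for $c(r,R\setminus\{r\})$. Now (23) and Lemma 6.2 give

$$\pi_r\beta_r\ge\operatorname{cap}(r,R\setminus\{r\})\ge\pi_j/(8\ell gmn),$$

which proves (28). Finally, (19), (26), and (28) yield

$$c(j,R_0)\ge\min\{c(j,r),c(r,R_0)\}\ge\frac{\eta\,\pi_j}{256\,\ell^2m^2ng},$$

and (27) follows from $g=2n\Lambda$. ∎

We can now prove our main results.

**Theorem 6.4.** *Let $A$ be an irreducible singular M-matrix with zero column sums and $m$ nonzero entries. The vector $x>0$ with $Ax=0$ and $\mathbf 1^Tx=1$ can be computed with relative error $\varepsilon$ at cost $m\log^{O(1)}(m/\varepsilon)$. In particular, this holds for the stationary distribution of every finite irreducible Markov chain, in discrete or continuous time.*

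*Proof.* Put $N=\lceil\log_{8/7}n\rceil$ and $\eta=\varepsilon/(100n(N+1))$. The set $R=S$ is a $1$-root set. Apply Lemma 6.3 to the successive coarse chains until one root $r$ is left. This takes at most $N$ levels, and $\log\Lambda=O(\log n\log(m/\varepsilon))$ on all of them.

On the last level, $\pi/\pi_r=e_r+G_{S\setminus\{r\}}Pe_r$. We compute this vector with relative error $\eta$ by (21). We then return through the levels. On each, we divide by the diagonal of the coarse matrix to approximate $\xi$, and form the products $z_j\xi_Y$ to approximate $\pi$ on the next finer level.

By Lemma 6.3(i), the logarithms of the components of the result are correct to within $5n\eta(N+1)\le\varepsilon/20$, up to a common additive constant. Dividing by the diagonal of $A$ and normalizing gives (2). ∎

**Theorem 6.5.** *Let $A$ be a nonsingular M-matrix with $m$ nonzero entries, and let $v>0$ be given with $A^Tv\ge0$ or $Av\ge0$. For every $b\ge0$, the solution of (1) can be computed with relative error $\varepsilon$ at cost $m\log^{O(1)}(m/\varepsilon)$.*

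*Proof.* We may assume $b\ne0$. Suppose first that $A^Tv\ge0$. Add an index $0$, and consider the rates

$$v_i|a_{ij}|\ \text{ from }j\text{ to }i\ne j,\qquad v_ib_i\ \text{ from }0\text{ to }i,\qquad(A^Tv)_j\ \text{ from }j\text{ to }0.\tag{29}$$

Indices that cannot be reached from $0$ have $x_i=0$, and we delete them. The index $0$ can be reached from every other index, since otherwise $A$ would have a singular principal submatrix. Thus (29) defines a chain. Its null vector is $(1,x)$, and Theorem 6.4 with tolerance $\varepsilon/3$ gives the result.

Now suppose that $Av\ge0$. The first case, applied to $A^T$, yields $v'=A^{-T}\mathbf 1>0$ with relative error $\varepsilon/(20n)$. For $v'$, the rates (29) are $v_i'|a_{ij}|$, $v_i'b_i$, and $1$. We thus know all of them with relative error $\varepsilon/(20n)$. Apply Theorem 6.4 with tolerance $\varepsilon/10$ to the approximate rates, and divide by the component with index $0$. By Lemma 6.1, the result satisfies (2). ∎

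With $v=\mathbf 1$, Theorem 6.5 covers the probabilities of reaching one given set before another in a Markov chain, and the expected times to absorption, however small or large they are. For a right-hand side of mixed sign, Theorems 5.2 and 6.5 can be applied to its positive and negative parts. This gives $|\tilde x-x|\le\varepsilon A^{-1}|b|$.
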